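# When Is the Denoiser the Proximal Operator? A Classification of Exact Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play methods use the MMSE denoiser at noise level $\sigma$ in place of the proximal operator of $-\tau\ln p$. The two maps agree when the prior $p$ is Gaussian and $\tau=\sigma^2$, but they differ in general. We determine all probability densities for which they agree, in every dimension and without assuming convexity or smoothness. For $\tau<\sigma^2$ there are none. For $\tau=\sigma^2$ there are only the Gaussians, so the posterior mean can be a posterior mode for every observation only if the prior is Gaussian. For $\tau>\sigma^2$ there is exactly one on each bounded convex domain, and there are no others. These last priors are log-concave, and as $\tau\downarrow\sigma^2$ their rescaled potentials converge to the Cheng–Yau potential of the domain. The classification also identifies all priors for which Plug-and-Play gradient descent returns the MAP estimator.

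## 1 Introduction

Many inverse problems are solved by combining a data fidelity term $f$ with a prior density $p$ and computing the *Maximum a Posteriori* estimator

$$\arg\min_{x\in\mathbb R^d}\ \lambda f(x)-\ln p(x).\tag{MAP}$$

Splitting algorithms access the prior through the proximal operator

$$\operatorname{prox}_{-\tau\ln p}(y):=\arg\min_{x\in\mathbb R^d}\ \tfrac12\|y-x\|^2-\tau\ln p(x),$$

where $\tau$ is a step size. What can be learned from data is a different map, the denoiser

$$\mathrm{MMSE}_\sigma(y):=\mathbb E[X\mid X+\sigma\varepsilon=y],\qquad X\sim p,\quad\varepsilon\sim\mathcal N(0,I_d).$$

Plug-and-Play (PnP) methods (Venkatakrishnan et al., 2013) substitute the second map for the first, and treat $\sigma$ and $\tau$ as separate tuning parameters.

Pesme et al. (2025) showed how to remove the resulting bias. For log-concave priors whose log-density has a bounded third derivative, they prove that the recursion

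$$x_0=y,\qquad x_{k+1}=\tfrac{k+1}{k+2}\,\mathrm{MMSE}_{\sigma_k}(x_k)+\tfrac1{k+2}\,y,\qquad\sigma_k^2=\tfrac{\tau}{k+1},\tag{MMSE Averaging}$$

converges to $x^\star=\operatorname{prox}_{-\tau\ln p}(y)$ at rate $\tilde O(1/k)$. For Gaussian priors they obtain the identity

$$x_k-x^\star=\frac{y-x^\star}{k+1}.\tag{1}$$

At $k=1$, this says that the very first call to the denoiser already returns $x^\star$. Does (1) hold for any other prior? More generally, if the noise level may be chosen freely, for which priors is one call enough?

**Our contribution: a classification of exact priors.** We call a probability density $p:\mathbb R^d\to[0,\infty)$ *$(\sigma,\tau)$-exact* if

$$\mathrm{MMSE}_\sigma(y)\in\operatorname{prox}_{-\tau\ln p}(y)\qquad\text{for every }y\in\mathbb R^d.\tag{Exactness}$$

We only assume that $p$ is measurable. Densities that agree almost everywhere are identified, and a prior is exact if one of its versions is.

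> In every dimension, the exact priors are as follows (see Theorem 1).
>
> - If $\tau<\sigma^2$, there are none.
> - If $\tau=\sigma^2$, they are the Gaussians.
> - If $\tau>\sigma^2$, there is exactly one on each bounded convex domain, and there are no others.

For a non-Gaussian prior with unbounded support, therefore, no tuning of $\sigma$ and $\tau$ makes the PnP substitution correct. The third case shows that the assumption on the support is needed. There is an infinite-dimensional family of priors whose nonlinear denoiser is the proximal operator of their own negative log-density.

## 2 Related Works

Gribonval (2011) proved that the MMSE denoiser is always the proximal operator of some regulariser, and stressed that this regulariser need not be $-\ln p$. His representation is our starting point. It was extended by Gribonval and Machart (2013), related to Hamilton–Jacobi equations by Darbon and Langlois (2021), and applied to PnP convergence by Xu et al. (2020) and Hurault (2026). Liang et al. (2026) compare this regulariser with the negative log-prior, and Liu (2026) asks whether one regulariser can reproduce posterior means at two noise levels. Okudo and Yano (2026) construct pairs of priors such that the MAP estimator of one asymptotically matches the posterior mean of the other. To our knowledge, the priors that reproduce *themselves* have not been determined.

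A second line of work bounds or corrects the gap between the two maps. Morales et al. (2026) bound the distance between the posterior mean and the proximal point. Lagier et al. (2026) extend MMSE Averaging to general inverse problems, and Vert et al. (2026) adapt it to learned denoisers. These works do not characterise when the gap vanishes.

Several characterisations of the Gaussian law require an estimator to be linear, such as the posterior mean (Diaconis and Ylvisaker, 1979) or the median (Letac et al., 2018; Barnes et al., 2024). Prescribing the estimator gives a linear equation for the prior. In our problem neither estimator is prescribed, and the equation is nonlinear.

That equation behaves like a nonlocal Monge–Ampère equation. The case $\tau=\sigma^2$ is an analogue of the theorem of Jörgens (1954), Calabi (1958) and Pogorelov (1972), which states that entire convex solutions of $\det\nabla^2u=1$ are quadratic. Our proof does not use that theorem. It pairs the Cramér–Rao and Brascamp–Lieb inequalities, an idea used by Chewi and Pooladian (2023) for entropic transport. The case $\tau>\sigma^2$ is an analogue of the existence theorem of Cheng and Yau (1980, 1982). Our iteration resembles the constructions of canonical metrics by Donaldson (2009) and Tsuji (2010).

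## 3 Main Result: Classification of Exact Priors

We first rewrite exactness as a fixed-point equation. We then relate this equation to the Monge–Ampère operator and state the classification.

### 3.1 From Exactness to a Fixed-Point Equation

Let $q\ge0$ have a finite, positive integral. We write $K(q)$ for the interior of the convex hull of the support of $q(z)\,dz$, and define

$$\Phi_\sigma[q](x):=\sup_{\theta\in\mathbb R^d}\ -\ln\int\exp\Big(\langle\theta,z-x\rangle-\frac{\|z-x\|^2}{2\sigma^2}\Big)q(z)\,dz.\tag{2}$$

This function is analytic on $K(q)$ and infinite elsewhere. It is Gribonval's regulariser, in the sense that $\mathrm{MMSE}_\sigma=\operatorname{prox}_{\sigma^2\Phi_\sigma[p]}$.

**Proposition 1.** *Let $\beta:=\sigma^2/\tau$. A prior $p$ is $(\sigma,\tau)$-exact if and only if, for some $C>0$,*

$$p=C\exp(-\beta\,\Phi_\sigma[p])\quad\text{almost everywhere}.\tag{Fixed Point}$$

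*For the version of $p$ given by the right-hand side, the proximal operator is single-valued.*

We always use this version of an exact prior.

### 3.2 Monge–Ampère Bounds on the Regulariser

**Proposition 2.** *There is a constant $C_d$, depending only on $d$, with the following property. If $q(z)e^{-\|z\|^2/2\sigma^2}$ is log-concave, then on $K(q)$,*

$$C_d^{-1}\le\frac{\det\big(\sigma^{-2}I_d+\nabla^2\Phi_\sigma[q]\big)}{\big(q\,e^{\Phi_\sigma[q]}\big)^2}\le C_d.$$

For a log-concave exact prior with regulariser $\Phi$, the determinant $\det(\sigma^{-2}I_d+\nabla^2\Phi)$ is thus comparable to $e^{2(1-\beta)\Phi}$. The sign of $1-\beta$ separates three regimes.

### 3.3 The Three Regimes

**Theorem 1 (Classification of exact priors).** *Let $d\ge1$ and $\sigma,\tau>0$.*

1. *If $\tau<\sigma^2$, no prior is $(\sigma,\tau)$-exact.*
2. *If $\tau=\sigma^2$, a prior is $(\sigma,\tau)$-exact if and only if it is Gaussian.*
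3. *If $\tau>\sigma^2$, the map $p\mapsto K(p)$ is a bijection from the $(\sigma,\tau)$-exact priors onto the nonempty bounded open convex subsets of $\mathbb R^d$.*

**Link with MMSE Averaging.** Since $x_1=\frac12(\mathrm{MMSE}_{\sqrt\tau}(y)+y)$, part 2 is a converse to the Gaussian computation of Pesme et al. (2025). If (1) holds for $k=1$ and all $y$, then the prior is Gaussian.

**Sketch of proof.** For $\beta>1$, the fixed-point equation turns an affine minorant of $\Phi$ into another one that is $\beta$ times steeper. Iterating makes $\Phi$ infinite at a point of $K(p)$, which is impossible.

For $\beta<1$, the fixed-point map is monotone and contracts bounded differences. Proposition 2 and the maximum principle give the bounds needed for existence and uniqueness.

For $\beta=1$ there is neither expansion nor contraction. We consider the Markov chain that jumps from $x$ to a sample of the posterior with mean $x$. Let $H$ be the inverse covariance of this posterior. Exactness makes both $H$ and $H^{-1}$ submartingales along the chain. A growth estimate shows that they are bounded, so they converge. The martingale central limit theorem and the monotonicity of the denoiser then force the limit of $H$ to be a deterministic matrix $A$. At the starting point we obtain both $H\preceq A$ and $H^{-1}\preceq A^{-1}$. This gives equality in the Cramér–Rao bound, and hence a Gaussian posterior.

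**The non-Gaussian exact priors.** We write $p^K$ for the prior associated with $K$ in part 3. It can be described using two classical convex functions on $K$. The first is the entropic barrier of Bubeck and Eldan (2015),

$$b_K(x):=\sup_\theta\Big\{\langle\theta,x\rangle-\ln\int_Ke^{\langle\theta,z\rangle}dz\Big\}.$$

The second is the potential $u_K$ of Cheng and Yau (1980, 1982). They proved that every bounded open convex $K$ carries a unique smooth convex solution of

$$\det\nabla^2u_K=e^{2u_K},\qquad u_K(x)\to\infty\ \text{ as }x\to\partial K.$$

**Theorem 2 (Shape of the exact priors).** *Let $\tau>\sigma^2$ and $\nu:=\sigma^2/(\tau-\sigma^2)$.*

1. *The prior $p^K$ is log-concave, and it is positive and analytic on $K$. The ratio $p^K/e^{-\nu b_K}$ is bounded above and below by positive constants on $K$.*
2. *Starting from the uniform density on $K$, the densities $p^{(n+1)}\propto\exp(-\beta\Phi_\sigma[p^{(n)}])$ converge to $p^K$ pointwise and in $L^1$.*
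3. *As $\tau\downarrow\sigma^2$ with $\sigma$ and $K$ fixed, locally uniformly in $x,x'\in K$,*
$$\frac1\nu\ln\frac{p^K(x')}{p^K(x)}\longrightarrow u_K(x)-u_K(x').$$
4. *The prior $p^K$ is not exact for any other pair $(\sigma',\tau')$.*

In particular, a prior that is exact at two different noise levels is Gaussian, whatever the two step sizes.

## 4 From Exact Priors to MAP Estimation

Let $J:=\lambda f-\ln p$, and consider PnP gradient descent,

$$x^{(n+1)}=\mathrm{MMSE}_\sigma\big(x^{(n)}-\tau\lambda\nabla f(x^{(n)})\big).\tag{PnP}$$

One could hope that its fixed points are correct even when its individual steps are not. The next result rules this out.

**Proposition 3.** *Fix $\sigma,\tau,\lambda>0$.*

1. *Suppose that, for every $y$, all fixed points of (PnP) with $f=\frac12\|\cdot-y\|^2$ minimise $J$. Then $p$ is $(\sigma,\tau)$-exact.*
2. *Suppose that $p$ is $(\sigma,\tau)$-exact and that $f$ is convex and $L_f$-smooth. Then the fixed points of (PnP) are the minimisers $x^\star_{\rm MAP}$ of $J$. If $\tau\lambda L_f\le1$, then*
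$$J(x^{(n)})-J(x^\star_{\rm MAP})\le\frac{\|x^{(0)}-x^\star_{\rm MAP}\|^2}{2\tau n}.$$

**Comment on the result.** For the priors of Theorem 1, the MAP problem is solved with one denoiser call per iteration and no inner loop. For every other prior, (PnP) has an incorrect fixed point already on a denoising problem.

## 5 Illustration on the Unit Box

A heuristic computation explains the exponent $\nu$. Take a density on $(0,1)$ that behaves like $x^\nu$ near $0$, and let $y\to-\infty$. The posterior is close to a Gamma law with shape $\nu+1$ and rate $|y|/\sigma^2$, so

$$\mathrm{MMSE}_\sigma(y)\approx\frac{(\nu+1)\sigma^2}{|y|},\qquad\operatorname{prox}_{-\tau\ln p}(y)\approx\frac{\nu\tau}{|y|}.$$

The posterior mean stays further from the boundary than the posterior mode. A larger weight on the prior compensates for this precisely when $\nu=\sigma^2/(\tau-\sigma^2)$.

Theorems 1 and 2 show that this compensation can be made exact for all $y$ at once. For the box $K=(0,1)^d$ of pixel intensities, $p^K$ is a product of one-dimensional exact priors, by uniqueness. Lemma 5 below shows that $b_K+\sum_i\ln(x_i(1-x_i))$ is bounded. Hence $p^K$ is within constant factors of $\prod_i(x_i(1-x_i))^\nu$. The limiting potential is $u_K(x)=\sum_i\ln(\pi/\sin\pi x_i)$.

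## 6 Conclusion

We have listed all priors whose MMSE denoiser is the proximal operator of their negative log-density. They are the Gaussians at $\tau=\sigma^2$, and one prior per bounded convex domain at each $\tau>\sigma^2$. For all other priors, computing the proximal operator requires a correction such as MMSE Averaging.

Our proofs use the integrability of $p$, so they do not cover improper priors. We have also not proved a stability estimate. It would be useful to know what a small, nonzero gap between the two maps implies about the prior.

## References

- G. Barles and P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 1991.
- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- L. Barnes, A. Dytso, J. Liu and H. V. Poor. $L^1$ estimation: on the optimality of linear estimators. *IEEE Trans. Inf. Theory*, 2024.
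- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- E. Calabi. Improper affine hyperspheres of convex type and a generalization of a theorem by K. Jörgens. *Michigan Math. J.*, 1958.
- S.-Y. Cheng and S.-T. Yau. On the existence of a complete Kähler metric on non-compact complex manifolds and the regularity of Fefferman's equation. *Comm. Pure Appl. Math.*, 1980.
- S.-Y. Cheng and S.-T. Yau. The real Monge–Ampère equation and affine flat structures. *Proc. 1980 Beijing Symposium on Differential Geometry and Differential Equations*, 1982.
- S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
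- J. Darbon and G. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *J. Math. Imaging Vis.*, 2021.
- P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 1979.
- S. Donaldson. Some numerical results in complex differential geometry. *Pure Appl. Math. Q.*, 2009.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? *NeurIPS*, 2013.
- P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- S. Hurault. Convergent Plug-and-Play image restoration with annealed noise levels. arXiv:2609.32393, 2026.
- K. Jörgens. Über die Lösungen der Differentialgleichung $rt-s^2=1$. *Math. Ann.*, 1954.
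- J. Keller. On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.*, 1957.
- A. Lagier, V. Tosel, A. Gagneux, M. Massias and S. Martin. Principled MAP estimation for inverse problems: bridging the gap between convergence and performance. arXiv:2609.37529, 2026.
- G. Letac, L. Mattner and M. Piccioni. The median of an exponential family and the normal law. *Statist. Probab. Lett.*, 2018.
- W. Liang, C. Wen and J. Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183, 2026.
- K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- D. Morales, P. Pérez-Aros and E. Vilches. Convergence rates for stochastic proximal and projection estimators. arXiv:2602.06750, 2026.
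- M. Okudo and K. Yano. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. *Bayesian Analysis*, 2026.
- R. Osserman. On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.*, 1957.
- S. Pesme, G. Meanti, M. Arbel and J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. *NeurIPS*, 2025. arXiv:2507.15397.
- A. Pogorelov. On the improper convex affine hyperspheres. *Geom. Dedicata*, 1972.
- H. Tsuji. Dynamical construction of Kähler–Einstein metrics. *Nagoya Math. J.*, 2010.
- S. Venkatakrishnan, C. Bouman and B. Wohlberg. Plug-and-Play priors for model based reconstruction. *GlobalSIP*, 2013.
- K. Vert, G. Meanti, S. Pesme, M. Arbel and J. Mairal. Beyond MMSE: enhancing PnP restoration with ProxiMAP. arXiv:2605.16396, 2026.
- X. Xu, Y. Sun, J. Liu, B. Wohlberg and U. Kamilov. Provable convergence of Plug-and-Play priors with MMSE denoisers. *IEEE Signal Process. Lett.*, 2020.

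---

**Organisation of the appendix.**

1. Appendix A proves Propositions 1–3, then the three parts of Theorem 1, and finally Theorem 2.
2. Appendix B contains three maximum principle lemmas, which do not depend on Appendix A.

## A Proofs of Propositions 1–3 and Theorems 1 and 2

Replacing $p$ by $\sigma^dp(\sigma\,\cdot)$ turns $(\sigma,\tau)$ into $(1,\tau/\sigma^2)$, and $\Phi_\sigma[p]$ into $\Phi_\sigma[p](\sigma\,\cdot)$. We therefore take $\sigma=1$ and $\beta=1/\tau$, and drop the index on $\Phi$. We write $\gamma$ for the standard Gaussian density.

### A.1 Preliminary results

We use three published results.

**(F1) Density at the mean** (Lovász and Vempala, 2007, Theorem 5.14). A log-concave density $g$ on $\mathbb R^d$ with mean $m$ and covariance $\Sigma$ satisfies $C_d^{-1}\le g(m)^2\det\Sigma\le C_d$.

**(F2) Brascamp–Lieb inequality** (Brascamp and Lieb, 1976, Theorem 4.1). Let $e^{-U}$ be a probability density on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$. Then its covariance is at most $\int(\nabla^2U)^{-1}e^{-U}$.

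**(F3) Stable central limit theorem** (Hall and Heyde, 1980, Theorem 3.2 and Corollary 3.1). Let $(M_n)$ be a real martingale with $M_0=0$, whose increments have uniformly bounded fourth moments. Suppose that $\frac1n\sum_{k<n}\mathbb E[(M_{k+1}-M_k)^2\mid\mathcal F_k]$ converges almost surely to a finite random variable $V$. Then $\mathbb E[Ye^{iM_n/\sqrt n}]\to\mathbb E[Ye^{-V/2}]$ for every bounded random variable $Y$.

For $q$ as in Section 3.1, set $K=K(q)$ and

$$\Lambda(\theta):=\ln\int e^{\langle\theta,z\rangle-\|z\|^2/2}q(z)\,dz,\qquad\Psi(x):=\sup_\theta\{\langle\theta,x\rangle-\Lambda(\theta)\}.$$

The function $\Lambda$ is finite everywhere, and $\nabla\Lambda=\mathrm{MMSE}_1$ when $q=p$. Expanding the square in (2) gives $\Phi[q]=\Psi-\frac12\|\cdot\|^2$. Since $\partial K$ is Lebesgue-null, $q$ vanishes almost everywhere outside $K$.

**Lemma 1.** *The map $\nabla\Lambda:\mathbb R^d\to K$ is an analytic diffeomorphism with inverse $\nabla\Psi$. The function $\Psi$ is infinite outside $K$ and tends to infinity at $\partial K$. For $x\in K$ and $\theta=\nabla\Psi(x)$, the probability density*

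$$\mu_x(z):=e^{\langle\theta,z\rangle-\|z\|^2/2-\Lambda(\theta)}q(z)$$

*has mean $x$ and covariance $\nabla^2\Psi(x)^{-1}$. Moreover, $\mu_x(x)=q(x)e^{\Phi[q](x)}$.*

*Proof.* The first statement and the two moments are standard facts about regular exponential families (Barndorff-Nielsen, 1978, Chapters 8 and 9). The value of $\mu_x(x)$ follows from $\langle\theta,x\rangle-\Lambda(\theta)=\Psi(x)$.

If $x\notin K$, there is a vector $v$ with $\langle v,z-x\rangle<0$ for all $z\in K$. By dominated convergence, $\Lambda(sv)-s\langle v,x\rangle\to-\infty$ as $s\to\infty$. Hence $\Psi(x)=\infty$. Lower semicontinuity then gives the behaviour at $\partial K$. ∎

**Lemma 2.** *Let $W:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be finite somewhere, and let $g\in C^1(K)$. If every $x\in K$ minimises $W-\langle\nabla g(x),\cdot\rangle$, then $W-g$ is a finite constant on $K$.*

*Proof.* Minimality implies that $W$ is finite on $K$. For $x,z\in K$, it also gives

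$$\langle\nabla g(x),z-x\rangle\le W(z)-W(x)\le\langle\nabla g(z),z-x\rangle.$$

Thus $W$ is differentiable on the connected set $K$, with $\nabla W=\nabla g$. ∎

*Proof of Proposition 1.* Let $W=\frac12\|\cdot\|^2-\tau\ln p$. By Lemma 1, exactness means that every $x\in K$ minimises $W-\langle\nabla\Psi(x),\cdot\rangle$. Lemma 2 then gives $W=\Psi+c$ on $K$, which is (Fixed Point).

Conversely, the version $Ce^{-\beta\Phi[p]}$ has $W=\Psi+c$ on all of $\mathbb R^d$. The unique minimiser of $\Psi-\langle y,\cdot\rangle$ is $\nabla\Lambda(y)$. ∎

*Proof of Proposition 2.* Apply (F1) to $\mu_x$ and use Lemma 1. ∎

*Proof of Proposition 3.* Write $\Phi=\Phi[p]$. Given $x\in K$, choose $y=x+\nabla\Phi(x)/(\tau\lambda)$. Then $x-\tau\lambda(x-y)=\nabla\Psi(x)$, so $x$ is a fixed point of (PnP). Under the hypothesis of part 1, $x$ therefore minimises $W-\langle\nabla g(x),\cdot\rangle$, where

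$$W=\tfrac\lambda2\|\cdot\|^2-\ln p,\qquad g=\tfrac\lambda2\|\cdot\|^2+\beta\Phi.$$

Lemma 2 gives (Fixed Point).

For part 2 we use Theorems 1 and 2, whose proofs do not rely on this proposition. They show that $-\ln p$ is closed and convex, and that it is either strongly convex or has bounded domain. Hence $J$ has a minimiser. By exactness, (PnP) is the proximal gradient method for $J$. Its fixed points are the minimisers of $J$, and the rate is that of Beck (2017, Theorem 10.21). ∎

### A.2 Non-existence for $\tau<\sigma^2$

Suppose that $\beta>1$ and $p=Ce^{-\beta\Phi}$, where $\Phi=\Phi[p]$.

**Exponential decay.** Taking $\theta=0$ in (2) gives $e^{-\Phi}\le(2\pi)^{d/2}\,p*\gamma$. Hence $p\le C'(p*\gamma)^\beta$. The function $p*\gamma$ is bounded and tends to zero at infinity. Since $\beta>1$, there are $B,R>0$ such that

$$p\le\tfrac12\,p*\gamma+B\,\mathbf 1_{B(0,R)}.$$

We iterate this inequality. The remainder $2^{-n}p*\gamma^{*n}$ tends to zero, so

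$$p\le B\sum_{n\ge0}2^{-n}\,\mathbf 1_{B(0,R)}*\gamma^{*n}.$$

For a unit vector $v$, we have $\mathbf 1_{B(0,R)}\le e^{R-\langle v,\cdot\rangle}$. Convolution with $\gamma$ multiplies the right-hand side by $e^{1/2}<2$. Therefore $p(x)\le B'e^{-\langle v,x\rangle}$, with $B'$ independent of $v$.

**Large affine minorants.** We claim that there are affine functions $\ell\le\Phi$ and points $x_0\in K$ with $\ell(x_0)$ arbitrarily large.

If $K$ is unbounded, take $x_0\in K$ of large norm. With $v=x_0/\|x_0\|$, set $\ell=(\langle v,\cdot\rangle+\ln(C/B'))/\beta$.

If $K$ is bounded, take $x_0$ close to $\partial K$. Let $\ell$ be the tangent plane of $\Psi$ at $x_0$, minus $\frac12\sup_K\|\cdot\|^2$. Lemma 1 shows that $\ell(x_0)$ is large.

**Amplification.** If $\ell\le\Phi$ is affine, then $p\le Ce^{-\beta\ell}$. Choosing $\theta=\beta\nabla\ell$ in (2) gives

$$\Phi\ge\beta\ell-c_0,\qquad c_0:=\ln\big(C(2\pi)^{d/2}\big).$$

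With $c_1=c_0/(\beta-1)$, induction yields $\Phi\ge c_1+\beta^n(\ell-c_1)$ for all $n$. Choosing $\ell(x_0)>c_1$ gives $\Phi(x_0)=\infty$. This contradicts $x_0\in K$, and proves part 1 of Theorem 1. ∎

### A.3 Rigidity for $\tau=\sigma^2$

A Gaussian prior has Gaussian posteriors, whose mean and mode coincide, so it is exact.

Conversely, suppose that $p=Ce^{-\Phi[p]}$. Then $pe^{-\|\cdot\|^2/2}=Ce^{-\Psi}$ is log-concave. Writing $H:=\nabla^2\Psi$, Proposition 2 gives a constant $c>0$ such that

$$c\le\det H\le c^{-1}\ \text{ on }K,\qquad\text{and hence}\qquad\det\nabla^2\Lambda\ge c\ \text{ on }\mathbb R^d.\tag{3}$$

**Step 1: a growth estimate.** The function $(p*\gamma)(\theta)=(2\pi)^{-d/2}e^{\Lambda(\theta)-\|\theta\|^2/2}$ is continuous and vanishes at infinity. Exactness is invariant under translations, so we may assume that its maximum is attained at $0$. Then

$$\nabla\Lambda(0)=0,\qquad0\le\Lambda(\theta)-\Lambda(0)\le\tfrac12\|\theta\|^2.$$

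By (3) and Lemma 3, there is $a>0$ such that $\Lambda(\theta)-\Lambda(0)\ge a\|\theta\|^2$. Thus $\Psi$ is finite everywhere, and $K=\mathbb R^d$. Convexity gives $\langle\theta,\nabla\Lambda(\theta)\rangle\ge a\|\theta\|^2$, that is,

$$\langle x,\nabla\Psi(x)\rangle\ge a\|\nabla\Psi(x)\|^2\qquad\text{for all }x.\tag{4}$$

In particular, $\|\nabla\Psi(x)\|\le\|x\|/a$. We also have $\Psi(x)\ge\frac12\|x\|^2-\Lambda(0)$.

**Step 2: one-step identities.** Exactness gives $\mu_x(z)\propto\exp(\langle\nabla\Psi(x),z\rangle-\Psi(z))$. Let $Z\sim\mu_x$, and set

$$S:=\nabla\Psi(Z)-\nabla\Psi(x)=-\nabla\ln\mu_x(Z).$$

By Step 1, $\mu_x$ has Gaussian tails and $S$ grows at most linearly in $Z$. Integration by parts yields

$$\mathbb ES=0,\qquad\mathbb E[S(Z-x)^\top]=I_d,\qquad\mathbb E[SS^\top]=\mathbb EH(Z).\tag{5}$$

For the last identity, fix a direction $e$ and insert smooth cutoffs increasing to $1$, with gradients tending uniformly to $0$. Monotone convergence applies because $e^\top He\ge0$.

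Let $R:=S-H(x)(Z-x)$. Since $Z$ has mean $x$ and covariance $H(x)^{-1}$, (5) gives $\mathbb ER=0$ and

$$\mathbb EH(Z)-H(x)=\mathbb E[RR^\top]\succeq0.\tag{6}$$

This is the Cramér–Rao inequality with its remainder. On the other hand, (F2) gives

$$\mathbb E[H(Z)^{-1}]\succeq H(x)^{-1}.\tag{7}$$

**Step 3: the Hessian is bounded.** Let $(X_n)$ be the Markov chain with $X_0=x$ and $X_{n+1}\sim\mu_{X_n}$. Set $\Theta_n=\nabla\Psi(X_n)$ and $H_n=H(X_n)$. The variables $\langle X_n,\Theta_n\rangle$, $\|\Theta_n\|^2$ and $\operatorname{tr}H_n$ are nonnegative. We may therefore iterate (5) and (6) to obtain

$$\mathbb E\langle X_n,\Theta_n\rangle=\langle x,\Theta_0\rangle+nd,$$

$$\mathbb E\|\Theta_n\|^2=\|\Theta_0\|^2+\sum_{k=1}^n\mathbb E\operatorname{tr}H_k\ge n\operatorname{tr}H(x).$$

By (4), $an\operatorname{tr}H(x)\le\langle x,\Theta_0\rangle+nd$. Letting $n\to\infty$ gives $\operatorname{tr}H(x)\le d/a$ for every $x$. Together with (3), this provides $L<\infty$ such that

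$$L^{-1}I_d\preceq H\preceq LI_d\quad\text{on }\mathbb R^d.\tag{8}$$

**Step 4: the scaling limit of the chain.** From now on $X_0=0$, so $\Theta_0=0$. By (6) and (8), $e^\top H_ne$ is a bounded submartingale for each $e$. Hence $H_n$ converges almost surely and in $L^2$ to a random matrix $H_\infty$ satisfying (8). In particular,

$$\eta_m:=\sup_{m\le k\le\infty}\big(\mathbb E\|H_k-H_m\|_F^2\big)^{1/2}\longrightarrow0.$$

Define the martingale differences

$$D_k=X_{k+1}-X_k,\qquad R_k=\Theta_{k+1}-\Theta_k-H_kD_k.$$

The conditional covariance of $D_k$ is $H_k^{-1}\preceq LI_d$, so $\mathbb E\|X_n\|^2\le ndL$. Taking traces in (6) and summing gives $\sum_k\mathbb E\|R_k\|^2\le dL$. For $m\le n$, we write

$$\Theta_n-H_\infty X_n=(\Theta_m-H_mX_m)+\sum_{k=m}^{n-1}R_k+\sum_{k=m}^{n-1}(H_k-H_m)D_k+(H_m-H_\infty)X_n.$$

For fixed $m$, the first two terms are bounded in $L^2$. The third has $L^2$ norm at most $\eta_m\sqrt{nL}$. The fourth has $L^1$ norm at most $\eta_m\sqrt{ndL}$. Letting $n\to\infty$ and then $m\to\infty$ gives

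$$\frac{\Theta_n-H_\infty X_n}{\sqrt n}\longrightarrow0\quad\text{in }L^1.\tag{9}$$

Since $\nabla^2\Lambda\preceq LI_d$, we have

$$\mathbb E[e^{\langle v,D_k\rangle}\mid\mathcal F_k]=e^{\Lambda(\Theta_k+v)-\Lambda(\Theta_k)-\langle v,X_k\rangle}\le e^{L\|v\|^2/2}.$$

The fourth moments of the $D_k$ are therefore uniformly bounded. We apply (F3) to $M_n=\langle\xi,X_n\rangle$, with $V=\xi^\top H_\infty^{-1}\xi$ and $Y=e^{i\operatorname{tr}(BH_\infty)}$. Here $\xi$ is an arbitrary vector and $B$ an arbitrary matrix. This identifies the limit of the joint characteristic function of $(X_n/\sqrt n,H_\infty)$. With (9), we obtain

$$\frac{(X_n,\Theta_n)}{\sqrt n}\ \Longrightarrow\ (U,H_\infty U),\tag{10}$$

where $U\sim\mathcal N(0,H_\infty^{-1})$ conditionally on $H_\infty$.

**Step 5: the limit $H_\infty$ is deterministic.** Take an independent copy of the chain, denoted with primes. Convexity of $\Psi$ gives $\langle X_n-X_n',\Theta_n-\Theta_n'\rangle\ge0$. This condition is closed and invariant under scaling, so (10) implies

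$$\langle U-U',\,H_\infty U-H'_\infty U'\rangle\ge0\quad\text{almost surely}.$$

Given $(H_\infty,H'_\infty)$, the vector $(U,U')$ has a positive density on $\mathbb R^{2d}$. By continuity, almost surely the inequality holds for *all* pairs $(u,u')$. Taking $u'=u-sv$ gives

$$s\,\langle v,(H_\infty-H_\infty')u\rangle+s^2\langle v,H'_\infty v\rangle\ge0\qquad\text{for all }s\in\mathbb R,\ u,v\in\mathbb R^d.$$

The coefficient of $s$ must vanish, so $H_\infty=H'_\infty$ almost surely. These two matrices are independent. Hence $H_\infty$ equals a deterministic matrix $A$.

**Step 6: conclusion.** By (6) and bounded convergence, $H_0\preceq\mathbb EH_1\preceq A$. In the same way, (7) gives $H_0^{-1}\preceq A^{-1}$, that is, $A\preceq H_0$. Hence $\mathbb EH_1=H_0$, and (6) shows that $R_0=0$ almost surely.

Since $\mu_0$ is positive on $\mathbb R^d$, it follows that $\nabla\Psi(z)=H_0z$ for all $z$. Thus $\ln p$ is a quadratic polynomial. As $p$ is integrable, it is Gaussian. This proves part 2 of Theorem 1. ∎

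### A.4 Existence and uniqueness for $\tau>\sigma^2$

Let $\delta:=1-\beta\in(0,1)$. For $\varphi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $0<\int e^{-\beta\varphi}<\infty$, define $T\varphi:=\Phi[e^{-\beta\varphi}]$. From (2),

$$\varphi\le\varphi'\ \Rightarrow\ T\varphi\le T\varphi',\qquad T(\varphi+c)=T\varphi+\beta c.\tag{11}$$

If $p=Ce^{-\beta\Phi[p]}$, then $\Phi[p]+(\ln C)/\delta$ is a fixed point of $T$. Conversely, every fixed point $\varphi$ gives an exact prior $p\propto e^{-\beta\varphi}$. It therefore suffices to classify the fixed points of $T$.

Let $\varphi$ be a fixed point. By Lemma 1, it is analytic on $K=K(e^{-\beta\varphi})$ and infinite elsewhere, and $\Psi=\varphi+\frac12\|\cdot\|^2$ is convex. Up to an affine function,

$$-\ln\mu_x=\beta\Psi+\tfrac\delta2\|\cdot\|^2.\tag{12}$$

Proposition 2 therefore applies, and gives

$$C_d^{-1}e^{2\delta\varphi}\le\det(I_d+\nabla^2\varphi)\le C_d\,e^{2\delta\varphi}\quad\text{on }K.\tag{13}$$

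**The domain is bounded.** An unbounded open convex set contains $\overline{B}(x_0,2r)+\mathbb R_+e$ for some $x_0$, some $r>0$ and some $e\ne0$. If $K$ were unbounded, (13) and Lemma 4 would bound $\varphi$ from above on $B(x_0,r)+\mathbb R_+e$. This set has infinite volume, which contradicts $\int e^{-\beta\varphi}<\infty$.

**Uniqueness.** Set

$$w_\delta:=\delta\varphi+\tfrac d2\ln(2\pi\delta),\qquad u:=w_\delta+\tfrac\delta2\|\cdot\|^2.$$

The function $u$ is convex and tends to infinity at $\partial K$. By (13), $\det\nabla^2u$ is within a factor $C_d$ of $(2\pi)^{-d}e^{2w_\delta}$. Thus $|\ln\det\nabla^2u-2u|$ is bounded by a constant depending only on $d$ and $K$.

The barrier $b_K$ is the function $\Psi$ associated with $q=e^{\|\cdot\|^2/2}\mathbf 1_K$. By Lemma 1 and Proposition 2, it tends to infinity at $\partial K$ and satisfies $|\ln\det\nabla^2b_K-2b_K|\le\ln C_d$. Applying Lemma 5 in both directions gives

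$$\sup_K|w_\delta-b_K|\le C(d,K),\tag{14}$$

with a constant independent of $\delta$.

Two fixed points $\varphi,\varphi'$ with the same domain therefore satisfy $N:=\sup_K|\varphi-\varphi'|<\infty$. By (11), $N\le\beta N$, so $N=0$.

**Existence.** Let $K$ be nonempty, bounded, open and convex. Define $\varphi_0=-\frac d{2\delta}\ln2\pi$ on $K$ and $\varphi_0=\infty$ elsewhere, and let $\varphi_{n+1}=T\varphi_n$. Taking $\theta=0$ in (2) shows that $\varphi_1\ge\varphi_0$ on $K$, and both functions are infinite elsewhere. By (11), the sequence is nondecreasing.

By induction and Lemma 1, each $\varphi_n$ is finite exactly on $K$, and $\varphi_n+\frac12\|\cdot\|^2$ is convex. Hence $e^{-\beta\varphi_n-\|\cdot\|^2/2}$ is log-concave, and Proposition 2 gives

$$\det(I_d+\nabla^2\varphi_{n+1})\ge C_d^{-1}e^{2(\varphi_{n+1}-\beta\varphi_n)}\ge C_d^{-1}e^{2\delta\varphi_{n+1}}.$$

By Lemma 4, $\varphi:=\sup_n\varphi_n$ is finite on $K$. For fixed $x$ and $\theta$, the integral in (2) with $q=e^{-\beta\varphi_n}$ decreases to the integral with $q=e^{-\beta\varphi}$. Exchanging the suprema over $n$ and $\theta$ gives

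$$T\varphi=\sup_nT\varphi_n=\varphi.$$

This proves part 3 of Theorem 1. ∎

### A.5 Proof of Theorem 2

Let $\varphi$ be the fixed point with domain $K$, so that $p^K\propto e^{-\beta\varphi}$. Note that $\nu=\beta/\delta$.

**Parts 1 and 2.** Let $m:=\inf_K\lambda_{\min}(\nabla^2\Psi)\in[0,\infty)$. By (12) and (F2), for every $x\in K$,

$$\nabla^2\Psi(x)^{-1}=\operatorname{Cov}(\mu_x)\preceq(\beta m+\delta)^{-1}I_d.$$

Hence $m\ge\beta m+\delta$, that is, $m\ge1$. So $\varphi$ is convex and $p^K$ is log-concave. Positivity and analyticity follow from Lemma 1, and the comparison with $e^{-\nu b_K}$ follows from (14).

The iterates in part 2 are $p^{(n)}\propto e^{-\beta\varphi_n}$. They converge by dominated convergence.

**Part 3.** We follow the method of Barles and Souganidis (1991) for monotone schemes. Let $v_\delta:=\beta w_\delta+\frac\delta2\|\cdot\|^2$, which is convex. After an affine change of $\theta$, the equation $\varphi=T\varphi$ reads

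$$e^{-w_\delta(x)}=\inf_\theta\ (2\pi\delta)^{-d/2}\int_K\exp\Big(-\frac{v_\delta(z)-v_\delta(x)-\langle\theta,z-x\rangle}{\delta}\Big)dz.\tag{15}$$

The functions $w_\delta$ are convex and satisfy (14). Every sequence $\delta\to0$ thus has a subsequence along which $w_\delta$ and $v_\delta$ converge locally uniformly to a convex function $w$. By (14), $w$ tends to infinity at $\partial K$. We show that $w=u_K$.

Let $\chi$ be a smooth function near $x_0\in K$, with $\nabla^2\chi(x_0)\succ0$.

*Suppose that $w-\chi$ has a local maximum at $x_0$.* Choose $A\succ\nabla^2\chi(x_0)$. Let $Q$ be the quadratic with Hessian $A$ that agrees with $\chi$ to first order at $x_0$. On a small ball $\overline B(x_0,2r)\subset K$, the function $w-Q$ has a strict maximum at $x_0$. The maximisers $x_\delta$ of $v_\delta-Q$ on this ball therefore tend to $x_0$. For small $\delta$ and $\|h\|\le r$,

$$g_\delta(h):=v_\delta(x_\delta+h)-v_\delta(x_\delta)-\langle\nabla Q(x_\delta),h\rangle\le\tfrac12h^\top Ah.$$

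In (15) at $x=x_\delta$, restrict the integral to $\|h\|\le r$. Symmetrising in $h$ and using $\cosh\ge1$ removes the linear term, whatever the value of $\theta$. Hence

$$e^{-w_\delta(x_\delta)}\ge(2\pi\delta)^{-d/2}\int_{\|h\|\le r}e^{-h^\top Ah/2\delta}dh\longrightarrow(\det A)^{-1/2}.$$

Letting $A\to\nabla^2\chi(x_0)$ gives $\det\nabla^2\chi(x_0)\ge e^{2w(x_0)}$.

*Suppose that $w-\chi$ has a local minimum at $x_0$.* We repeat the construction with $0\prec A\prec\nabla^2\chi(x_0)$ and with minimisers $x_\delta$. Now $g_\delta(h)\ge\frac12h^\top Ah$ for $\|h\|\le r$. Since $g_\delta$ is convex and $g_\delta(0)=0$, we also have $g_\delta(h)\ge\lambda_{\min}(A)r^2/2$ for $\|h\|\ge r$. Choosing $\theta=\nabla Q(x_\delta)$ in (15) gives

$$e^{-w_\delta(x_\delta)}\le(\det A)^{-1/2}+(2\pi\delta)^{-d/2}\operatorname{vol}(K)\,e^{-\lambda_{\min}(A)r^2/2\delta}.$$

In the limit, $\det\nabla^2\chi(x_0)\le e^{2w(x_0)}$.

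We may assume that $0\in K$. The function $\chi_s(x):=u_K(x/s)-d\ln s$ solves $\det\nabla^2\chi_s=e^{2\chi_s}$ on $sK$. For $s<1$, $w-\chi_s$ attains its maximum in $sK$, and the first inequality shows that this maximum is nonpositive. For $s>1$, $w-\chi_s$ attains its minimum in $K$, and the second inequality shows that this minimum is nonnegative.

Letting $s\to1$ gives $w=u_K$, so $w_\delta\to u_K$ locally uniformly. The claim follows because $\nu^{-1}\ln(p^K(x')/p^K(x))=w_\delta(x)-w_\delta(x')$.

**Part 4.** Suppose that $p=p^K$ is exact for two different pairs. It is not Gaussian, so both pairs lie in the third regime. Since $b_K$ is unbounded, part 1 forces them to have the same $\nu$, and hence the same $\beta$. Their noise levels therefore differ. After rescaling, we may take them to be $1$ and $s<1$. By Proposition 1, $\Phi_s[p]-\Phi_1[p]$ is constant on $K$.

Let $\kappa=(s^{-2}-1)/2>0$ and $Z\sim\mu_x$. Shifting $\theta$ in (2) gives

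$$\Phi_s[p](x)-\Phi_1[p](x)=\sup_\theta\ -\ln\mathbb E\,e^{\langle\theta,Z-x\rangle-\kappa\|Z-x\|^2}.$$

The choice $\theta=0$ shows that this constant is positive. By Jensen's inequality, it is at most

$$\kappa\,\mathbb E\|Z-x\|^2\le\kappa\big(\sup\nolimits_K\|\cdot\|^2-\|x\|^2\big).$$

The infimum of the right-hand side over $x\in K$ is zero, which is a contradiction. ∎

## B Three Maximum Principle Lemmas

The following arguments are standard for Monge–Ampère equations, and we give them in the form used above. Each relies on the fact that $0\preceq A\preceq B$ implies $\det A\le\det B$. The second is a bound of the type introduced by Keller (1957) and Osserman (1957).

**Lemma 3 (Quadratic growth).** *Let $g\in C^2(\mathbb R^d)$ be convex, with $0\le g\le\frac12\|\cdot\|^2$ and $\det\nabla^2g\ge c>0$. Then $g(\theta)\ge c\,\|\theta\|^2/(2\cdot32^d)$ for all $\theta$.*

*Proof.* Fix $\theta\ne0$. Let $h=g(\theta)$, which is positive by strict convexity, and let $r=\sqrt{2h}$. We have $g\le h$ on the convex hull of $\theta$ and $\overline B(0,r)$. This hull contains every point $s\theta+v$ with $s\in[\frac14,\frac34]$ and $\|v\|\le r/4$. It therefore contains the ellipsoid $E$ centred at $\theta/2$, with semi-axis $\|\theta\|/4$ along $\theta$ and semi-axes $r/4$ in the orthogonal directions.

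Let $Q$ be the quadratic that has minimum value $0$ at $\theta/2$ and equals $2h$ on $\partial E$. The function $g-Q$ is nonnegative at the centre and negative on $\partial E$, so it has an interior maximum. At that point,

$$c\le\det\nabla^2g\le\det\nabla^2Q=\frac{64h}{\|\theta\|^2}\cdot32^{d-1}.\qquad∎$$

**Lemma 4 (Interior bound).** *Let $\varphi$ be $C^2$ near $\overline B(x_0,r)$. Suppose that $I_d+\nabla^2\varphi\succeq0$ and $\det(I_d+\nabla^2\varphi)\ge C_d^{-1}e^{2\delta\varphi}$ there, where $\delta>0$. Then*

$$e^{2\delta\varphi(x_0)}\le C_d\Big(1+\frac{6d}{\delta r^2}\Big)^d.$$

*Proof.* On $B(x_0,r)$, let $\rho=1-\|\cdot-x_0\|^2/r^2$ and $b=-(d/\delta)\ln\rho$. Direct differentiation gives $0\preceq\nabla^2b\preceq\frac{6d}{\delta r^2\rho^2}I_d$. Since $\rho^{-2d}=e^{2\delta b}$,

$$\det(I_d+\nabla^2b)\le\Big(1+\frac{6d}{\delta r^2}\Big)^de^{2\delta b}.$$

The function $b$ tends to infinity at the boundary of the ball, so $\varphi-b$ attains its maximum inside. At that point $\nabla^2\varphi\preceq\nabla^2b$, which bounds $e^{2\delta(\varphi-b)}$ by the stated constant. It remains to note that $b(x_0)=0$. ∎

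**Lemma 5 (Comparison).** *Let $K$ be bounded, open and convex. Let $u,v\in C^2(K)$ be convex, with $v\to\infty$ at $\partial K$. If*

$$\det\nabla^2u\ge e^{2(u-c_1)}\qquad\text{and}\qquad\det\nabla^2v\le e^{2(v+c_2)},$$

*then $u\le v+c_1+c_2$ on $K$.*

*Proof.* We may assume that $0\in K$. For $s\in(0,1)$, the function $u(s\,\cdot)$ is bounded on $K$. Hence $u(s\,\cdot)-v$ attains its maximum at some $x\in K$. At that point $s^2\nabla^2u(sx)\preceq\nabla^2v(x)$, so

$$s^{2d}e^{2(u(sx)-c_1)}\le e^{2(v(x)+c_2)}.$$

The maximum is therefore at most $c_1+c_2-d\ln s$. Letting $s\to1$ completes the proof. ∎
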